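# Online Collaborative Filtering in Few Stages: Tight Bounds on Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Awerbuch and Hayes showed that an unknown group of agents with identical 0/1 costs can nearly match the best decision of every day, whatever the other agents report. With a bounded number of options, not knowing the group costs each member only an additive polylogarithmic penalty. In their model the $n$ agents act one at a time. We determine the penalty when each of the $T$ days has only $d$ stages, and agents in the same stage act simultaneously.

We consider groups of at least $T$ agents, and either deterministic algorithms or an adaptive adversary. For fixed $d$, a fixed number of options, and $\ln n\le T\le n^{1/3}$, the optimal regret per group member is
$$\Theta\big(T^{1/h}(\log n)^{1-1/h}\big),$$
where $h=d$ for two options and $h=\lfloor d/2\rfloor+1$ for three or more. For $T=\lfloor n^{1/3}\rfloor$, it takes $\Theta(\log n/\log\log n)$ stages to make the penalty polylogarithmic. With $O(\log n)$ stages, a deterministic algorithm recovers the full Awerbuch–Hayes bound for a bounded number of options. Our upper bounds place no limit on computation.

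**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent systems; F.1.2 [Modes of Computation]: Online computation, Parallelism and concurrency

**General Terms:** Algorithms, Theory

**Keywords:** Collaborative filtering, Dynamic regret, Lower bounds, Parallel time

## 1. INTRODUCTION

Suppose that every morning many agents must each pick one of a few services, and that the services that work change from day to day. Somebody has to go first and risk a bad choice. Everybody else would like to wait and read the reports. Some reports are lies, however, and others come from agents with different tastes.

Awerbuch and Hayes [3] showed that this uncertainty is cheap. A community of like-minded agents, who do not know one another, can do almost as well as if it appointed a few members to explore for it each day. Their solution lets each agent wait for all of its predecessors, so a day lasts $n$ steps. We ask how far their result can be improved in parallel time.

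The obvious shortcut is to let a small committee go first and have everybody else follow it. A large committee is wasteful, because it explores every day. A small committee is dangerous, because a few liars can then mislead everybody. Balancing the two gives regret about $\sqrt T$ per agent. With more stages, the agents can go in waves of growing size, each wave checking the one before it.

We show that, against an adaptive adversary, such waves are optimal for any fixed number of stages, in the range of parameters stated above. Their growth rate depends on the number of options. With two options, learning that one is bad tells the next wave what to do. With three, it does not, and a stage must be spent searching for a replacement. This loss is unavoidable: with three or more options, $2k+1$ stages give the same order of regret as $2k$.

| Stages $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
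| Two options | 1 | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 |
| Three or more | 1 | 1/2 | 1/2 | 1/3 | 1/3 | 1/4 | 1/4 |

*Figure 1: The exponent of $T$ in the optimal penalty (Corollary 2.3).*

## 2. PROBLEM DEFINITION

There are $n\ge2$ players, $m\ge2$ options and $T$ rounds. Player $i$ pays $\gamma(i,a,t)\in\{0,1\}$ for choosing option $a$ in round $t$.

A round consists of $d$ *stages*. In each stage the algorithm names some players who have not yet acted in this round, and an option for each. These players then publish *reports*. A report is a pair $(a,c)$ consisting of the option chosen and its cost. It is *positive* if $c=0$ and *negative* if $c=1$. Every player acts exactly once per round. The algorithm may use all earlier reports, both to schedule players and to choose their options. The model of [3] has $n$ stages, with one player in each, in a fixed order.

**Definition 2.1.** *A nonempty set $S$ of players is* consistent *if $\gamma(i,\cdot,\cdot)$ is the same for all $i\in S$. If $\pi(i,t)$ is the choice of player $i$ in round $t$, the regret per player of $S$ is*
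$$\rho(S)=\frac1{|S|}\sum_{i\in S}\sum_{t=1}^T\Big(\gamma(i,\pi(i,t),t)-\min_a\gamma(i,a,t)\Big).$$

Costs are set by an *adaptive* adversary. It fixes the reports of a stage after seeing the choices in that stage, and fills in the unreported costs at the end of the round. Guarantees must hold for every set that turns out to be consistent. Against a deterministic algorithm, this is the same as fixing all costs in advance. A player who disobeys the algorithm is recorded as reporting cost 1 for its assigned option, and is owed no guarantee.

For each fixed consistent set, the algorithm of [3] has expected regret $O(mT/|S|+m^2\log^2n)$ per player. The first term pays for exploration, which even a known community needs. We isolate the second term by considering sets with $|S|\ge T$.

**Definition 2.2.** *The* penalty *$P_d(n,T,m)$ is the least $P$ such that some $d$-stage algorithm guarantees $\rho(S)\le P$ for every consistent $S$ with $|S|\ge T$.*

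Throughout the paper,
$$h=\begin{cases}d&\text{if }m=2,\\ \lfloor d/2\rfloor+1&\text{if }m\ge3.\end{cases}$$

Our main result is the following lower bound.

**Theorem 2.1.** *Let $n\ge100$ and $\ln n\le T\le n^{1/3}$. Against any $d$-stage algorithm, and for every outcome of its coins, an adaptive adversary can produce a consistent set $S$ with $|S|\ge T$ and*
$$\rho(S)\ge\tfrac1{384}\,T^{1/h}(\ln n)^{1-1/h}.$$

The next theorem shows that this is tight.

**Theorem 2.2.** *For every $m$ there is a constant $C_m$ with the following property. For all $n,T,d$ and every real $\lambda\ge1$, some deterministic $d$-stage algorithm, not necessarily efficient, guarantees for every consistent $S$ that*
$$\rho(S)\le C_m\left(\frac{T}{\lambda^{h-1}}+\lambda h\ln\frac{en}{|S|}+\frac{\lambda T}{|S|}\right).$$

**Corollary 2.3.** *Fix $m$.*

*(a) For fixed $d$, in the range of Theorem 2.1, $P_d(n,T,m)=\Theta\big(T^{1/h}(\ln n)^{1-1/h}\big)$.*

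*(b) For $T=\lfloor n^{1/3}\rfloor$, a penalty polylogarithmic in $n$ requires $\Omega(\log n/\log\log n)$ stages, and $O(\log n/\log\log n)$ stages suffice.*

*(c) With $2\lceil\log_2n\rceil$ stages, for every $T$, a deterministic algorithm guarantees $\rho(S)=O\big(T/|S|+\log n\cdot\log(en/|S|)\big)$ for all consistent $S$.*

PROOF. The lower bounds follow from Theorem 2.1. For the upper bounds, apply Theorem 2.2 with $\lambda=(T/\ln n)^{1/h}$, $\lambda=\ln n$ and $\lambda=2$, respectively. □

The community in Theorem 2.1 may be a small minority. For fixed $d$, regret polynomial in $T$ is also unavoidable when nearly everybody is honest.

**Theorem 2.4.** *Let $0<\varepsilon\le1/9$. For all $n,T,m$, against any $d$-stage algorithm, an adaptive adversary can produce a consistent set $S$ with $|S|\ge(1-\varepsilon)n$ and*
$$\rho(S)\ge\frac\varepsilon2\left\lfloor\frac{T^{1/(2^h-1)}}{18}\right\rfloor.$$

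We do not claim that this last exponent is tight.

**Remark:** The lower bounds need the community to be chosen with knowledge of the schedule. If the schedule is fixed in advance, as it is in [3], a bound with exponent $1/d$ holds even for randomized choices and fixed costs (Corollary 4.2).

If instead the schedule is random, and a consistent set $S$ with $|S|\ge T$ is fixed before the coins are tossed, two stages suffice. Assume $T>m\ln T$, since otherwise the bound below is trivial. Independently make each player a permanent first-stage scout for at most one option, with probability $(\ln T)/T$ for each option. Then $S$ has a scout for every option, except with probability $m/T$.

Every other player keeps, for each option, a list of the scouts it has not contradicted. It takes an option recommended by a majority of that option's list, or a random option if there is none. In each round where the player risks regret, some list is halved with probability at least $1/m$. Hence $\mathbf E\,\rho(S)=O(m^2\log n+m\log T)$.

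## 3. COMPARISON WITH EXISTING WORK

The closest work is [3], which followed a study of changing interests in [5]. For bounded $m$, Corollary 2.3(c) attains the regret bound of [3] with exponentially fewer stages and without verifiable coins. The algorithm of [3] has the advantage of running in polynomial time.

**Static benchmarks.** Awerbuch and Kleinberg [4] and Christiano [8] compare an unknown honest set with the best fixed option or expert. Against that benchmark, reports from earlier rounds are enough to obtain sublinear regret. Against ours, information must travel within the round.

**Limited adaptivity.** Tradeoffs with the number of batches or communication rounds are known for bandits [9, 12] and for collaborative exploration [13]. They concern trustworthy observations. In Byzantine data retrieval [1, 2], peers learn an array while making few queries to a trusted source. Random committees, growing sampling rates and blacklisting appear in that line of work. There every query has a price, whereas here every player must act and only bad choices cost anything. We know of no earlier tradeoff between stages and regret for the model of [3].

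**Techniques.** Our algorithm uses multiplicative weights [11] with experts who may abstain [7, 10]. Indexing such experts by sets of users is an idea from [8]. The final derandomization is the game argument of Ben-David et al. [6]. The additional difficulty here is that many honest players may make the same mistake before anybody can learn from it.

## 4. LOWER BOUNDS

The adversary maintains a *pool* $U$ of players whose costs have been identical so far. Initially it contains everybody. Players outside the pool receive arbitrary costs.

*World $a$* is the cost vector in which option $a$ costs 0 and all others cost 1. At the end of a round, the adversary names a world. It expels the *liars*, the pool members whose reports disagree with that world, and gives the world's costs to the rest. The remaining members who paid 1 are the *victims*. Each victim incurs one unit of regret.

**Lemma 4.1.** *Give the pool members positive weights with total $W$. Let $b_0=0<b_1$, let $b_{\ell+1}\ge2b_\ell$ for $1\le\ell<h$, and suppose $8b_h\le W$. The adversary can play a round so that, for some $\ell\in\{1,\dots,h\}$, the liars weigh at most $8b_{\ell-1}$ and the victims weigh at least $b_\ell$.*

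We call $\ell$ the *type* of the round.

PROOF. Call world $a$ *$\ell$-cheap* if the pool members who have so far disagreed with it in this round weigh at most $8b_{\ell-1}$. Suppose that, in some stage, world $a$ is $\ell$-cheap and weight at least $b_\ell$ chooses options other than $a$. Then the adversary answers this stage and all later ones according to world $a$, and is done.

Assume that this never happens. Then in every stage, and for every $\ell\le h$:

$(*)$ If world $a$ is $\ell$-cheap, weight less than $b_\ell$ chooses options other than $a$.

In particular, if two worlds are $\ell$-cheap, the stage weighs less than $2b_\ell$. We give answers under which the total weight that acts is less than $W$, a contradiction. Put $B_\ell=b_1+\dots+b_\ell\le2b_\ell$, with $B_0=0$.

*Two options.* Answer arbitrarily. By induction, stage $\ell$ weighs less than $2b_\ell$, since the earlier stages weigh at most $2B_{\ell-1}$ and so both worlds are $\ell$-cheap. All $h$ stages together weigh less than $4b_h<W$.

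*Three or more options.* We have $d\le2h-1$; add an empty stage if necessary. We maintain two conditions just before stage $2\ell-1$:

1. The weight that has acted is at most $4B_{\ell-1}+b_\ell$.
2. There are two worlds each of which has disagreeing weight at most $4B_{\ell-1}$.

Both hold for $\ell=1$. The two worlds are $\ell$-cheap, so stage $2\ell-1$ weighs less than $2b_\ell$. Answer it according to one of them, say world $a$. The weight that has acted is now less than $4B_{\ell-1}+3b_\ell$. If $\ell=h$, this is less than $4B_h\le W$, as required.

Otherwise, world $a$ is still $\ell$-cheap, and every world is $(\ell+1)$-cheap. By $(*)$, in stage $2\ell$ weight less than $b_\ell$ chooses options other than $a$, and weight less than $b_{\ell+1}$ chooses $a$. Give cost 1 to everybody in this stage.

A report of cost 1 disagrees only with the world of the option chosen. So each of the $m-1\ge2$ worlds other than $a$ now has disagreeing weight at most $4B_{\ell-1}+4b_\ell=4B_\ell$. The weight that has acted is at most $4B_\ell+b_{\ell+1}$. Both conditions are restored. □

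Expelling a player also discards the regret it has accumulated. An algorithm could exploit this by placing past victims in the early stages. The adversary therefore gives past victims more weight.

PROOF OF THEOREM 2.1. Let $\lambda=(T/\ln n)^{1/h}$. We must force regret $\lambda\ln n/384$. Once $T$ pool members have this much regret, the adversary answers according to world 1 for the remaining rounds, and takes these members as $S$.

Suppose first that $\lambda<64$. In each round, give everybody cost 1, and name the world of the option least often chosen by the pool. At most half the pool is expelled, and all the others are victims. This can continue for $\min\{T,\lfloor\log_2(n/T)\rfloor\}\ge\frac12\ln n$ rounds while keeping at least $T$ players, which suffices.

Now let $\lambda\ge64$, and put
$$\eta=\frac{32}\lambda,\qquad k=\left\lfloor\frac{\lambda\ln n}{192}\right\rfloor\ge\frac{\lambda\ln n}{384}.$$
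A pool member who has been a victim $r$ times gets weight $(1+\eta)^{\min(r,k)}\le n^{1/6}$. Call it *saturated* if $r\ge k$. In each round, apply Lemma 4.1 with $b_\ell=W\lambda^{\ell-h}/8$ for $1\le\ell\le h$, where $W$ is the current weight of the pool.

Suppose that every round begins with fewer than $T$ saturated members. Their total weight is then at most $\sqrt n$. As long as $W\ge n$, we have
$$b_1=\frac{W\lambda\ln n}{8T}\ge2\sqrt n.$$
So in a round of type $\ell$, the unsaturated victims weigh at least $b_\ell/2$. The weight of the pool increases by at least
$$\frac{\eta b_\ell}2-\frac{8b_\ell}\lambda=\frac{8b_\ell}\lambda\ge W\lambda^{-h}=\frac{W\ln n}T.$$
Initially $W=n$, so after $T$ rounds
$$W\ge n\Big(1+\frac{\ln n}T\Big)^T\ge n\cdot2^{\ln n}>n^{7/6}.$$
This is impossible, since no weight exceeds $n^{1/6}$. Hence at some point $T$ members are saturated. □

**Corollary 4.2.** *Let $n\ge100$ and $64^d\ln n\le T\le n^{1/3}$. Suppose that the stage of each player in each round is fixed in advance, while options may be chosen randomly. Then there are fixed costs and a fixed consistent set $S$ of size $T$ with*
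$$\mathbf E\,\rho(S)\ge\tfrac1{768}\,T^{1/d}(\ln n)^{1-1/d}.$$

PROOF. Repeat the weight argument with $d$ in place of $h$, using only the schedule. In each round, let $\ell$ be the first stage whose pool weight is at least $b_\ell$. Such a stage exists because $\sum_\ell b_\ell<W$. Expel the earlier stages, which weigh at most $2b_{\ell-1}$, and call the pool members in stage $\ell$ victims.

We obtain a set $S$ of $T$ players, each of whom has $k$ rounds with no member of $S$ in an earlier stage. Give $S$ an independent, uniformly random world in each round, and give everybody else cost 1 throughout. In each of its $k$ rounds, a member errs with probability $1-1/m\ge1/2$. Some fixed sequence of worlds gives at least the average regret. □

PROOF OF THEOREM 2.4. Let $N_h=\lfloor T^{1/(2^h-1)}/18\rfloor$, which we may assume is positive. Define $N_1,\dots,N_{h-1}$ and $b_1,\dots,b_h$ by
$$N_{\ell-1}=18N_\ell^2,\qquad b_\ell=\varepsilon nN_h/N_\ell.$$
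Then $b_\ell=18N_\ell b_{\ell-1}$ for $\ell\ge2$, and $N_1\cdots N_h\le(18N_h)^{2^h-1}\le T$.

Apply Lemma 4.1 in each round, with unit weights. Let counter $\ell$ record the number of rounds of type $\ell$ since the last round of higher type. Stop when some counter $\ell$ reaches $N_\ell$, and answer according to world 1 afterwards. The vector of counters, read from $h$ down to 1, increases lexicographically in every round. So we stop within $N_1\cdots N_h$ rounds.

We claim that any interval of rounds whose types are all at most $\ell$ expels at most $b_\ell/2$ players. For $\ell=1$ it expels nobody. For $\ell\ge2$, it consists of at most $N_\ell$ rounds of type $\ell$ and at most $N_\ell+1\le2N_\ell$ intervals of lower types. By induction it expels at most $9N_\ell b_{\ell-1}=b_\ell/2$ players.

In particular, the pool always has at least $(1-\varepsilon/2)n\ge8b_h$ members, so the lemma remains applicable. When counter $\ell$ reaches $N_\ell$, each of the rounds it counted has at least $b_\ell/2$ victims still in the pool. The pool's total regret is therefore at least $N_\ell b_\ell/2=\varepsilon nN_h/2$. □

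## 5. ALGORITHM

We describe a randomized algorithm, and remove the randomness at the end of Section 6. Theorem 2.2 is trivial for $h=1$, so assume $h\ge2$. By enlarging $C_m$ we may also assume $\lambda\ge16$. Put
$$\beta_\ell=\lambda^{\ell-h}\quad(1\le\ell\le h),\qquad\delta=\frac1{2^{19}m^3\lambda}.$$
A player is *waiting* until it has been selected to act in the current round. To *draw* a set at rate $\beta$ is to select each waiting player independently with probability $\beta$.

Information passes between stages through *relays* (Figure 2). A relay of rate $\beta$ has one *account* for every pair of $q$-tuples of players, where $q=\lceil1/\beta\rceil$. The first tuple lists the account's *witnesses*, and the second its *clients*. Each account starts with wealth 1 and carries its wealth from round to round.

> **Input:** a *source* set $A$ of players who have already reported in this round.
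>
> 1. Make an account *active* if and only if it has a witness in $A$. Its *claim* is the report of its first such witness.
> 2. For each waiting player $i$, in increasing order:
>    - Let $V_i$ be the set of active accounts that have $i$ as a client.
>    - The *hint* of $i$ is the claim held by the most wealth in $V_i$, with ties broken by a fixed rule. If $V_i$ is empty, the hint is $(1,0)$.
>    - With probability $\beta$, select $i$ as a *tester* and deactivate all accounts in $V_i$.
>    - A tester with hint $(a,0)$ chooses $a$. A tester with a negative hint chooses uniformly at random.
> 3. After the stage, give each tester $i$ a *stake* $\sigma_i$. If its report has the option of its hint but the opposite cost, then $\sigma_i=1$. Otherwise, if its hint was negative and it paid 0, then $\sigma_i=\delta$. In all other cases $\sigma_i=0$.
> 4. For each tester $i$ and each account in $V_i$, multiply the wealth by $1-\sigma_i/2$ if the account's claim was the hint of $i$, and by $1+\sigma_i/(4m)$ otherwise.

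*Figure 2: One call of a relay of rate $\beta$.*

Step 2 reads no new reports, so all testers act in one stage. Deactivation ensures that each account is settled by at most one tester. This allows large changes of wealth even when many testers err at once. The small stake $\delta$ penalizes advice that is true but unhelpful.

The algorithm (Figure 3) sends out waves $F_1,\dots,F_h$. Each *level* $\ell<h$ has its own *main relay* of rate $\beta_\ell$. When $m\ge3$, each level $2\le\ell<h$ also has its own *search relay* of the same rate.

> In the first stage, draw $F_1$ at rate $\beta_1$. Its members choose uniformly at random.
>
> For $\ell=1,\dots,h-1$:
>
> 1. Define $A_\ell$ as follows.
>    - If $m=2$, let $A_\ell=F_\ell$.
>    - If $m\ge3$ and $\ell=1$, let $A_1$ be the members of $F_1$ who paid 0.
>    - If $m\ge3$ and $\ell\ge2$, spend one stage calling the search relay with source $F_\ell$. Let $A_\ell$ be its testers who paid 0.
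> 2. In a new stage, call the main relay with source $A_\ell$.
> 3. In that same stage, after the testers are selected, draw $F_{\ell+1}$ at rate $\beta_{\ell+1}$. A member whose hint from the main relay is $(a,0)$ chooses $a$. A member whose hint is $(a,1)$ chooses the other option.

*Figure 3: One round of the algorithm.*

For $m\ge3$, the source of a main relay has only positive reports, so the last case of step 3 arises only for $m=2$. Since $\beta_h=1$, everybody acts. The number of stages is $h=d$ for $m=2$, and $2h-2\le d$ otherwise.

## 6. ANALYSIS OF THE ALGORITHM

Constants hidden in $O(\cdot)$ depend only on $m$. Fix a set $S$ of $s\ge1$ players and a table $g(a,t)\in\{0,1\}$. An execution *fits* $(S,g)$ if all reports by members of $S$ agree with $g$.

An option is *good* in round $t$ if $g(a,t)=0$, and a round is *live* if it has a good option. A hint or claim $(a,c)$ is *true* if $g(a,t)=c$, and *false* otherwise.

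**Notation 6.1.** *A* visit *is an occasion on which a relay gives a hint to a member of $S$ in a live round. If the relay has rate $\beta$, the* mass *of the visit is $\beta$ for a false hint, $\delta\beta$ for a true negative hint, and 0 for a true positive hint.*

*The visit is* regular *if the source contains at least $\beta s/(8m)$ members of $S$, and at most $2\beta s-1$ members of $S$ became testers earlier in the call. We write:*

- *$M$ for the total mass of all visits, and $M_{\rm reg}$ for that of the regular visits;*
- *$X$ for the total stake of the testers selected at regular visits;*
- *$R_{\rm wave}$ and $R_{\rm test}$ for the total regret that $S$ incurs in waves and as testers, respectively.*

Here the stakes and regrets of members of $S$ are computed from $g$, so these quantities are defined in every execution. They are the actual stakes and regrets when $S$ is consistent with costs $g$.

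**Lemma 6.1.** *In every execution that fits $(S,g)$,*
$$X\le2^{13}m^2\big(hs\ln(n/s)+\delta R_{\rm wave}\big).$$

PROOF. Fix the execution and one relay. There are $2m$ possible claims, so the hint of a tester $i$ is held by at least a $1/(2m)$ fraction of the wealth in $V_i$. Step 4 therefore does not increase the wealth of $V_i$. The sets $V_i$ of different testers are disjoint, so the total wealth never exceeds $n^{2q}$.

Choose an account uniformly from $S^q\times S^q$. By Jensen's inequality,
$$\mathbf E\ln(\text{final wealth})\le2q\ln(n/s).\tag{1}$$
This account's claims are always true, and it lies in $V_i$ only for $i\in S$. Suppose it lies in $V_i$ for a tester $i$.

- If $\sigma_i=1$, the hint is false and so differs from the claim. The log-wealth grows by at least $1/(8m)$.
- If $\sigma_i=\delta$, the round is live. If the claim differs from the hint, the log-wealth grows by at least $\delta/(8m)$. Otherwise the claim is negative, and the log-wealth drops by at most $\delta$.

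In all cases, the change in log-wealth is at least
$$\frac{\sigma_i}{8m}-2\delta\cdot\mathbf 1[\text{the round is live and the claim is negative}].\tag{2}$$

In a given call, let $y$ be the number of members of $S$ in the source who paid 1. The account has a negative claim with probability at most $qy/s$.

Next, let $i$ be a tester selected at a regular visit. The account lies in $V_i$ exactly when it has a witness in the source, and its clients include $i$ but no earlier tester of this call. These two events are independent. The first has probability at least $1-e^{-1/(8m)}\ge1/(16m)$. Counting only the tuples that contain $i$ exactly once, the second has probability at least
$$\frac qs(1-2\beta)^{q-1}\ge\frac q{16s},$$
since $q-1\le1/\beta$ and $\beta\le1/4$.

Let $X'$ be this relay's contribution to $X$. Averaging (2), summing over calls and applying (1) gives
$$\frac qs\left(\frac{X'}{2^{11}m^2}-2\delta\sum_{\text{live rounds}}y\right)\le2q\ln(n/s).$$
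Thus $X'\le2^{12}m^2\big(s\ln(n/s)+\delta\sum y\big)$.

There are at most $2h$ relays. Each wave is the source of at most one, and all other sources contain only players who paid 0. So the sums $\sum y$ add up to at most $R_{\rm wave}$. □

**Definition 6.1.** *In a live round, a level $\ell<h$ is* unlucky *if one of the following occurs, where $\beta=\beta_\ell$.*

1. *Some relay of level $\ell$ has more than $2\beta s-1$ testers in $S$.*
2. *$|F_\ell\cap S|<\beta s/(8m)$.*
3. *$\ell=1$, and fewer than $\beta s/(8m)$ members of $F_1\cap S$ choose a good option.*
4. *The level has a search relay, which gives false hints to at most $s/4$ members of $S$, yet fewer than $\beta s/(8m)$ of its testers in $S$ choose a good option.*

*Let $Z$ be the sum of $\beta_\ell s$ over all unlucky levels of all live rounds.*

**Lemma 6.2.** *In every execution that fits $(S,g)$, we have $M\le5M_{\rm reg}+2Z$.*

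PROOF. A call of rate $\beta$ has mass at most $\beta s$, so unlucky levels contribute at most $2Z$.

At any other level, all visits of the search relay, if there is one, are regular. So are all visits of the main relay, unless the search relay gave false hints to more than $s/4$ members of $S$. In that case the search call has regular mass above $\beta s/4$, and the main call has at most four times as much mass. □

**Lemma 6.3.** *Let $L=s\ln(en/s)+2s+mT$. Against any adversary, each of the following fails with probability at most $e^{-L}$:*
$$\begin{aligned}
\text{(i)}\quad&R_{\rm wave}\le2\beta_1sT+2\lambda M+L,\\
\text{(ii)}\quad&R_{\rm test}\le2M/\delta+L,\\
\text{(iii)}\quad&M_{\rm reg}\le2m(X+L),\\
\text{(iv)}\quad&Z\le O(L).
\end{aligned}$$

PROOF. Let $Y_j\in[0,1]$ be a finite adapted sequence with conditional means $\mu_j$. Then $\exp\sum(Y_j-2\mu_j)$ and $\exp\sum(\mu_j/2-Y_j)$ are supermartingales. By Markov's inequality, each of
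$$\sum Y_j\le2\sum\mu_j+L,\qquad\sum\mu_j\le2\sum Y_j+2L\tag{3}$$
fails with probability at most $e^{-L}$. Expose the coins one player at a time, in the order in which the algorithm uses them. The hint, mass and regularity of a visit are determined before its coins are tossed.

(i) In each round, a player incurs regret in $F_1$ with probability at most $\beta_1$. In a live round, a member of $F_{\ell+1}$ with a true hint chooses a good option. For a negative hint, this holds because $m=2$. A player with a false hint joins $F_{\ell+1}$ with probability at most $\lambda\beta_\ell$. The conditional means thus sum to at most $\beta_1sT+\lambda M$. Apply (3).

(ii) A tester with a true positive hint incurs no regret. Any other visit selects a tester with probability $\beta$, which is at most its mass divided by $\delta$. Apply (3).

(iii) A false hint leads to stake 1 with probability at least $\beta/m$. A true negative hint in a live round leads to stake $\delta$ with probability at least $\beta/m$. So the expected stake of a visit is at least its mass divided by $m$. Apply (3) to the regular visits.

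(iv) Condition on the history before a live round. We first show that
$$\Pr(\text{level }\ell\text{ is unlucky})\le Ce^{-c\beta_\ell s},\tag{4}$$
where $C,c>0$ depend only on $m$. The point at which a player is selected depends only on its own selection coins. The rates used before the last draw sum to at most $3/(\lambda-1)\le1/5$. So, independently across players, each is a tester of a given level-$\ell$ relay with probability at most $\beta_\ell$, and joins $F_\ell$ with probability at least $4\beta_\ell/5$. Each joins $F_1$ and chooses a good option with probability at least $\beta_1/m$. Chernoff's bound now handles events 1–3.

For event 4, at least $s/2$ members of $S$ are waiting when the search relay is called, except with probability $e^{-\Omega(s)}$. If so, event 4 requires at least $s/4$ of them to receive true hints. Each member with a true hint becomes a tester and chooses a good option with conditional probability at least $\beta_\ell/m$. Chernoff's bound, applied to the first $\lceil s/4\rceil$ such members, completes the proof of (4).

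Let $Z_t$ be the contribution of round $t$ to $Z$, and put $x_\ell=c\beta_\ell s$. The rates grow geometrically, so $Z_t$ is at most twice its largest term. By (4),
$$\mathbf E\big(e^{cZ_t/4}\mid\text{history}\big)\le1+C\sum_\ell e^{-x_\ell}\big(e^{x_\ell/2}-1\big)=1+C\sum_\ell\int_{x_\ell/2}^{x_\ell}e^{-u}\,du\le1+C,$$
because the intervals of integration are disjoint. By Markov's inequality, $Z\le\frac4c\big(T\ln(1+C)+L\big)=O(L)$, except with probability $e^{-L}$. □

PROOF OF THEOREM 2.2. There are at most $(en/s)^s2^{mT}\le e^{L-2s}$ pairs $(S,g)$ with $|S|=s$. So all four inequalities of Lemma 6.3 hold for all pairs at once with probability at least
$$1-4\sum_{s\ge1}e^{-2s}>\frac13.$$

Suppose they do, and let the execution fit $(S,g)$. Put $Q=hs\ln(en/s)+T$, so that $L=O(Q)$. Lemmas 6.1 and 6.2, together with (iii) and (iv), give
$$M\le10m(X+L)+O(L)\le2^{17}m^3\delta R_{\rm wave}+O(Q)=\frac{R_{\rm wave}}{4\lambda}+O(Q).$$
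Substituting this into (i) and rearranging,
$$R_{\rm wave}\le4\beta_1sT+O(\lambda Q).$$
Since $1/\delta=O(\lambda)$, inequality (ii) gives $R_{\rm test}=O(R_{\rm wave}+\lambda Q)$. Therefore
$$\frac{R_{\rm wave}+R_{\rm test}}s\le C_m\left(\frac T{\lambda^{h-1}}+\lambda h\ln\frac{en}s+\frac{\lambda T}s\right).\tag{5}$$

It remains to remove the coins, which we do as in [6]. Consider the finite game of perfect information in which one side names the players and options of each stage, and the other side names the reports. The first side wins if, for every pair $(S,g)$ that the play fits, the regret per player of $S$ under $g$ is at most the right side of (5).

One of the two sides has a deterministic winning strategy. It cannot be the second, because the randomized algorithm beats each of its strategies with probability above $1/3$. The first side's winning strategy is the required deterministic $d$-stage algorithm. □

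## 7. REFERENCES

[1] J. Augustine, J. Biju, S. Meir, D. Peleg, S. Ramachandran, and A. Thiruvengadam. Byzantine resilient distributed computing on external data. In *Proc. DISC*, 2024.

[2] J. Augustine, S. Chatterjee, V. King, M. Kumar, S. Meir, and D. Peleg. Distributed download from an external data source in Byzantine majority settings. In *Proc. DISC*, 2025.

[3] B. Awerbuch and T. P. Hayes. Online collaborative filtering with nearly optimal dynamic regret. In *Proc. ACM SPAA*, 2007.

[4] B. Awerbuch and R. Kleinberg. Competitive collaborative learning. In *Proc. COLT*, 2005.

[5] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Collaboration of untrusting peers with changing interests. In *Proc. 5th ACM Conference on Electronic Commerce*, pages 112–119, 2004.

[6] S. Ben-David, A. Borodin, R. Karp, G. Tardos, and A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica*, 11(1):2–14, 1994.

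[7] A. Blum. Empirical support for Winnow and Weighted-Majority algorithms: Results on a calendar scheduling domain. *Machine Learning*, 26(1):5–23, 1997.

[8] P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.

[9] H. Esfandiari, A. Karbasi, A. Mehrabian, and V. Mirrokni. Regret bounds for batched bandits. arXiv:1910.04959, 2019.

[10] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *Proc. ACM STOC*, 1997.

[11] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

[12] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2):660–681, 2016.

[13] C. Tao, Q. Zhang, and Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. arXiv:1904.03293, 2019.
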